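# Noncomputable Optimal Values and Arbitrarily Slow Discrete Approximation in the Mayer Problem for Polyhedral Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Mayer problem on $[0,1]$ for an autonomous second order differential inclusion whose graph and initial sets are bounded convex polyhedra and whose cost is convex and piecewise affine. Every discrete approximation of this problem is a linear program. We prove that, for rational data, the finite optimal values are exactly the limits of computable nondecreasing sequences of rationals. In particular, the value can be a noncomputable number. We construct one rational inclusion for which, with a suitable real initial velocity, the discrete values converge to the continuous value more slowly than any prescribed sequence, although every discrete problem is regular. A single rational initial velocity defeats all computable monotone rates. Recognizing whether the zero arc is optimal is $\Pi_2$-complete. Noncomputability also holds for bounded continuous linear programs with constant rational coefficients. The slowly converging problems have no strictly feasible arc, and this is unavoidable.

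**Keywords:** Mayer problem, polyhedral differential inclusion, discrete approximation, continuous linear programming, computability.

## 1 Introduction

Differential inclusions with polyhedral graphs describe linear models of production, fluid networks and linear control systems with state constraints [3], [9], [22], [23]. A standard way to solve optimization problems for inclusions, and to find their optimality conditions, is to replace derivatives by differences and let the step tend to zero [7], [11], [13]. Convergence is known under weak assumptions [16], and first order convergence under a condition on the velocities at the boundary of the state constraint [2]. For separated continuous linear programs and related classes there are convergent algorithms [9], [15] and finite descriptions of the solutions [18], [23]. For linear systems with convex control sets, reachability is known to be at least as hard as some open decision problems [6], [8]. The undecidability theorem of [8] uses non-convex control sets and unbounded time.

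Let $F$ be a multivalued mapping from $\mathbb R^{2n}$ to $\mathbb R^n$, and let $M,N\subset\mathbb R^n$. Çiçek and Mahmudov [5] consider the problem

$$\text{minimize }\ \varphi(x(1),x'(1)),\tag{1}$$

$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. on }[0,1],\tag{2}$$

$$x(0)\in M,\qquad x'(0)\in N,\tag{3}$$

where $x$ and $x'$ are absolutely continuous. Take an integer $K\ge2$, and put $\delta=1/K$ and $\Delta\xi(t)=(\xi(t+\delta)-\xi(t))/\delta$. Their discrete-approximation problem is

$$\text{minimize }\ \varphi(\xi(1-\delta),\Delta\xi(1-\delta)),\tag{4}$$

$$\Delta^2\xi(t)\in F(\xi(t),\Delta\xi(t)),\qquad t=0,\delta,\dots,1-2\delta,\tag{5}$$

$$\xi(0)\in M,\qquad \Delta\xi(0)\in N.\tag{6}$$

We denote the two optimal values by $V$ and $V_K$. An infeasible problem has value $+\infty$.

In the convex case, [5] gives necessary and sufficient conditions for regular discrete problems. A formal passage to the limit then suggests sufficient conditions for (1)–(3). This leaves two questions. How fine must the grid be for the discrete problem to describe the continuous one? Can the limiting conditions be completed to a criterion of optimality?

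The polyhedral case looks the most favourable, since linear programs are exactly solvable and always have multipliers at their solutions. We show that already in this case neither question has an effective answer.

Throughout, $|\cdot|$ is the maximum norm and $\operatorname{gph}F=\{(x,u,v):v\in F(x,u)\}$. A *polytope* is a nonempty bounded set given by finitely many non-strict linear inequalities. Problem (1)–(3) is *polyhedral* if $\operatorname{gph}F$, $M$ and $N$ are polytopes and $\varphi$ is a maximum of finitely many affine functions. It is *rational* if all their coefficients are rational.

A real number is *left computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. It is *computable* if an algorithm approximates it to any requested accuracy. Specker [21] showed that some left-c.e. numbers are not computable. For the classes $\Sigma_2$ and $\Pi_2$ we refer to [20].

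**Definition 1.1.** Problem (4)–(6) is *regular* if some feasible grid function has all the triples $(\xi,\Delta\xi,\Delta^2\xi)(t)$ of (5) in the interior of $\operatorname{gph}F$. Problem (1)–(3) is *strictly feasible* if, for some feasible arc, $(x,x',x'')(t)$ lies a.e. in a compact subset of that interior.

For polyhedral problems the first property implies the regularity condition of [5]. Our main results are the following.

* The finite values of rational polyhedral problems are exactly the left-c.e. numbers. For a fixed rational $F$ and $\varphi$, no algorithm distinguishes $V=0$ from $V=1$ given the rational initial velocity (Theorem 4.2).
* For the same $F$ and $\varphi$, and with real initial velocities, $V_K$ can converge to $V$ arbitrarily slowly while all discrete problems are regular. With one rational initial velocity it converges more slowly than every computable monotone rate (Theorem 5.1).
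* For another fixed rational inclusion and cost, with a rational segment $N$ as input, optimality of the zero arc is $\Pi_2$-complete (Theorem 5.2).

The dimension $n$ is fixed, and we do not try to make it small. Strictly feasible polyhedral problems have error $O(1/K)$ by a standard argument (Theorem 3.1). Thus regularity of every discrete problem cannot replace strict feasibility of the continuous one.

Several ingredients are classical. The coding of Turing machines by piecewise affine maps goes back to Moore [12] and to Siegelmann and Sontag [19]. Asarin and Maler [1] perform infinitely many steps in finite time with discontinuous vector fields. Pour-El and Richards [14] obtain noncomputable solutions of a nonlinear differential equation. Self-similar switching appears in optimal control in the examples of Fuller [10] and Robbins [17]. Lifting a number $a$ to $(1,a,a^2)$ is a usual device in convex reformulations, as in [4].

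The difficulty here is convexity. Every average of feasible arcs is feasible, so an arc might follow both branches of an instruction at once, or mix consecutive steps. We exclude both effects by tangencies with state constraints. In Section 2 a configuration is coded by nonnegative quadratic polynomials with double zeros, which cannot be split between branches. In Section 4 a chain of quadratic splines forces a clock with infinitely many phases, and positivity of the polynomials is imposed by linear inequalities during these phases.

## 2 Universal Computation for Convex Discrete Inclusions

A *register machine* has a finite set $Q$ of states and $J\ge1$ real registers. A *mode* is a pair $\nu=(q,e)\in Q\times\{-1,1\}^J$. To each mode the machine assigns a next state $q_\nu$, rational numbers $\lambda_{\nu j},\mu_{\nu j}$ for $1\le j\le J$, and a rational linear form $o_\nu$ on $\mathbb R^J$.

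A configuration $(q,a)$ with all $a_j\ne\frac12$ has the mode $\nu=(q,e)$, where $e_j=\operatorname{sign}(2a_j-1)$. It outputs $o_\nu(a)$ and passes to the configuration

$$\big(q_\nu,\ (\lambda_{\nu j}a_j+\mu_{\nu j})_{j=1}^J\big).$$

For an infinite run with outputs $o_0,o_1,\dots$ we write

$$S_k=\sum_{i<k}o_i,\qquad S=\sum_{i\ge0}o_i .$$

The run is *proper* if all registers stay in $(0,1)\setminus\{\frac12\}$, all outputs are nonnegative, and $S\le1$.

By a *program* we mean a Turing machine, possibly with an oracle, that prints a finite or infinite list of nonnegative dyadic rationals with sum at most $1$. The first lemma is a form of the coding in [12], [19].

**Lemma 2.1.** There is one register machine with the following property. Every program corresponds to an initial configuration whose run is proper, such that $S$ is the sum printed by the program and $S_k$ is at most the sum printed in its first $k$ steps. For a program without an oracle, this configuration is rational and can be computed from the program.

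**Proof.** Represent a stack $(d_1,d_2,\dots)$ with symbols $d_i\in\{1,3\}$ by $a=\sum d_i5^{-i}$. Then $a\in[\frac14,\frac7{20}]$ if $d_1=1$, and $a\in[\frac{13}{20},\frac34]$ if $d_1=3$. Hence the mode reveals the top symbol. Popping is the map $a\mapsto5a-d_1$, and pushing $d$ is the map $a\mapsto(a+d)/5$.

Two stacks represent a tape. So a finite control with finitely many stacks can run a universal oracle Turing machine, using at least one step per simulated step. Initially one stack holds the program followed by the oracle, and the others are constant. Without an oracle all stacks are eventually constant, so their codes are rational.

Add one register that can be reset to $\frac14$ or halved. A printed number is written as $i2^{-j}$ with $j\ge2$. The machine brings this register to $2^{-j}$ and outputs it $i$ times. If the program halts, the machine idles with output zero. ∎

We fix this machine from now on. For every mode $\nu$ introduce a block of real variables

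$$Z_\nu=(m_\nu,f_\nu,g_\nu)\in\mathbb R\times\mathbb R^J\times\mathbb R^J.$$

Let $z=(Z,s,\beta,\kappa)$, where $Z$ collects all blocks and $s,\beta,\kappa$ are scalars. Put

$$p_{\nu j}(z;\tau)=m_\nu\tau^2-2f_{\nu j}\tau+g_{\nu j}.$$

The *code* of a configuration $(q,a)$ with mode $\nu$ has $m_\nu=1$, $f_{\nu j}=a_j$, $g_{\nu j}=a_j^2$, and all other blocks zero. On blocks, the instruction of mode $\nu$ acts by the linear map

$$T_\nu(m,f,g)=\Big(m,\ (\lambda_{\nu j}f_j+\mu_{\nu j}m)_j,\ (\lambda_{\nu j}^2g_j+2\lambda_{\nu j}\mu_{\nu j}f_j+\mu_{\nu j}^2m)_j\Big).$$

Let $R$ be the rational polyhedral cone of pairs $(z,z^+)$ such that

$$\sum_e Z^+_{(q,e)}=\sum_{\nu:\,q_\nu=q}T_\nu Z_\nu\qquad\text{for all }q\in Q,\tag{7}$$

$$e_j(2f^+_{\nu j}-m^+_\nu)\ge0\qquad\text{for all }\nu=(q,e)\text{ and all }j,\tag{8}$$

$$s^+=0,\qquad 0\le\beta^+\le s,\qquad \kappa^+=\kappa+\beta^+-\sum_\nu o_\nu(f_\nu).\tag{9}$$

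Consider the convex discrete inclusion

$$(z_k,z_{k+1})\in R,\qquad p_{\nu j}(z_k;\tau)\ge0\ \text{ for all }\nu,j\text{ and }\tau\in[0,1],\qquad k=0,1,\dots\tag{10}$$

**Theorem 2.1.** Let $z_0$ consist of the code of a configuration with a proper run, together with $(s_0,\beta_0,\kappa_0)=(1,0,0)$. The solutions of (10) starting at $z_0$ are exactly the following sequences, indexed by $B\in[0,1]$. The $Z$-part of $z_k$ is the code of the $k$-th configuration, and

$$\beta_1=B,\qquad \beta_k=0\ \ (k\ge2),\qquad s_k=0,\quad \kappa_k=B-S_k\ \ (k\ge1).\tag{11}$$

All these solutions satisfy $|z_k|\le1$.

**Proof.** Substitution shows that these sequences solve (10) and satisfy the bound.

Conversely, take any solution. Suppose that the $Z$-part of $z_k$ is the code of the $k$-th configuration, and let $(q',a')$ be the next configuration. By (7), for every $j$,

$$\sum_e p_{(q,e)j}(z_{k+1};\tau)=\begin{cases}(\tau-a'_j)^2,&q=q',\\ 0,&q\ne q'.\end{cases}$$

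Each summand is nonnegative on $[0,1]$. Therefore all blocks with $q\ne q'$ vanish.

For $\nu=(q',e)$, the summand $p_{\nu j}$ vanishes at $a'_j$. This is an interior point of $[0,1]$, so the derivative also vanishes there. Thus

$$p_{\nu j}(z_{k+1};\tau)=m_\nu(\tau-a'_j)^2,\qquad m_\nu\ge0 .$$

Now (8) reads $m_\nu e_j(2a'_j-1)\ge0$. Since $a'_j\neq\frac12$, we get $m_\nu=0$ unless $\nu$ is the mode of $(q',a')$. The leading coefficients sum to $1$, so $z_{k+1}$ carries the code of $(q',a')$.

Induction determines all the $Z$-parts, and (9) then gives (11). ∎

The only freedom in (10) is the choice of the budget $B$. The additional constraint $\kappa_k\ge0$ for all $k$ is equivalent to $B\ge S$.

## 3 Estimates of the Optimal Value for the Discrete-approximation Problem

This section concerns an arbitrary polyhedral problem. The arguments are standard (compare [7], [13], [16]), and we include them because we need their effective form.

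Write $\operatorname{gph}F=\{w:Aw\le b\}$, where every row of $A$ has $\ell^1$-norm one. Put

$$G_\varepsilon=\{w:Aw\le b+\varepsilon\mathbf 1\},\qquad \mathbf 1=(1,\dots,1).$$

Each $G_\varepsilon$ is bounded, because $Aw\le0$ implies $w=0$. Let $L\ge1$ bound $|w|$ on $G_0$, and let $\Gamma$ be a Lipschitz constant of $\varphi$. For rational data, rational $L$ and $\Gamma$ can be computed.

**Lemma 3.1.**

(i) Let $x$ be a feasible arc with $(x,x',x'')\in G_\varepsilon$ a.e., where $\varepsilon\le0$. Then some grid function satisfies (6), has all its triples in $G_{\varepsilon+L\delta}$, and has cost within $2L\Gamma\delta$ of the cost of $x$.

(ii) Let a grid function satisfy (6) and have all its triples in $G_\varepsilon$, where $0\le\varepsilon\le1$. Then some arc satisfies (3), has $(x,x',x'')\in G_{\varepsilon+C\delta}$ a.e., and has cost within $C\delta$ of the discrete cost. The constant $C$ depends only on the problem.

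**Proof.** (i) Put $\xi(0)=x(0)$ and $\Delta\xi(t)=x'(t)$ at the grid points $t\le1-\delta$. Then $|\xi(t)-x(t)|\le L\delta/2$, and $\Delta^2\xi(t)$ is the mean of $x''$ on $[t,t+\delta]$. So the discrete triple is within $L\delta$ of the mean of $(x,x',x'')$ on this interval. That mean belongs to $G_\varepsilon$. The two terminal pairs differ by at most $2L\delta$.

(ii) Put $x(0)=\xi(0)$, $x'(0)=\Delta\xi(0)$, and $x''=\Delta^2\xi(t)$ on $[t,t+\delta)$ for $t\le1-2\delta$. Keep the last value of $x''$ on $[1-\delta,1]$. At the grid points $t\le1-\delta$ we have $x'(t)=\Delta\xi(t)$ and $x(t)-\xi(t)=O(\delta)$, since $G_1$ is bounded. Hence almost every triple of $x$ is within $O(\delta)$ of a triple of $\xi$. The same holds for the terminal pairs. ∎

Let $W_K$ be the value of (4)–(6) with $G_{L\delta}$ in place of $\operatorname{gph}F$, minus $2L\Gamma\delta$.

**Theorem 3.1.** For every polyhedral problem:

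(i) $\liminf V_K\ge V$.

(ii) $W_K\le V$ and $W_K\to V$. For rational data, $W_K\in\mathbb Q\cup\{+\infty\}$ can be computed from the data and $K$. In particular, a finite value $V$ is then left-c.e.

(iii) If (1)–(3) is strictly feasible, then $|V_K-V|=O(1/K)$.

**Proof.** Along any sequence $K\to\infty$, take grid functions that satisfy (6) and have their triples in $G_{L\delta}$. The arcs given by Lemma 3.1(ii) have uniformly bounded second derivatives. A subsequence converges in $C^1$, with second derivatives converging weakly* in $L^\infty$. Linear inequalities pass to this limit. So the limit arc is feasible, and its cost is the limit of the discrete costs.

This proves (i) and $\liminf W_K\ge V$, also when $V=+\infty$. Lemma 3.1(i) gives $W_K\le V$. For rational data $W_K$ is found by linear programming, and the sequence $\max_{2\le i\le K}W_i$ is nondecreasing with limit $V$. This proves (ii).

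For (iii), take a feasible arc $\bar x$ with triples in $G_{-\eta}$, where $\eta>0$, and let $K$ be large. Form the convex combination of any feasible arc with $\bar x$, giving $\bar x$ the weight $L\delta/\eta$. Its triples lie in $G_{-L\delta}$, so Lemma 3.1(i) gives $V_K\le V+O(\delta)$.

Conversely, apply Lemma 3.1(ii) to a discrete minimizer. Combine the resulting arc with $\bar x$, now with the weight $C\delta/\eta$. This gives a feasible arc, so $V\le V_K+O(\delta)$. ∎

## 4 Optimal Values for the Mayer Problem

We now place all steps of (10) in the interval $[0,1]$. Put

$$t_k=1-2^{-k},\qquad I_k=[t_k,t_{k+1}],\qquad \ell_k=|I_k|=2^{-k-1}.$$

The *clock* is the following autonomous system, with indices $i$ taken modulo $6$:

$$h_i''=u_{i-2}-6u_{i-1}+8u_i,\qquad h_i\ge0,\qquad u_i\ge0,\qquad \sum_{i=0}^5u_i=1.\tag{12}$$

The functions $u_i$ are measurable. The initial data are $(h_0,h_0')=(1,-4)$, $(h_1,h_1')=(\frac12,1)$, and zero for the other four pairs.

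**Lemma 4.1.** The clock has exactly one solution on $[0,1]$. On $I_k$ it has $u_{k\bmod 6}=1$ a.e. It satisfies $|h|,|h'|,|h''|\le8$ and $h(1)=h'(1)=0$.

**Proof.** Write $i=k\bmod6$ and $\ell=\ell_k$. We show by induction that at time $t_k$

$$(h_i,h_i')=(4\ell^2,-8\ell),\qquad (h_{i+1},h'_{i+1})=(2\ell^2,2\ell),\tag{13}$$

and the other pairs vanish. This holds for $k=0$.

Assume it for $k$. Since $8-h_i''\ge7(1-u_i)$, Taylor's formula gives

$$0\le h_i(t_{k+1})=-\int_{I_k}(t_{k+1}-t)(8-h_i'')\,dt\le-7\int_{I_k}(t_{k+1}-t)(1-u_i)\,dt .$$

Hence $u_i=1$ a.e. on $I_k$. At time $t_k+\tau$, $0\le\tau\le\ell$, we then have

$$h_i=4(\ell-\tau)^2,\qquad h_{i+1}=2\ell^2+2\ell\tau-3\tau^2,\qquad h_{i+2}=\tau^2/2,$$

and the other three functions are zero. At $\tau=\ell$ this gives (13) for $k+1$, with the other pairs zero.

The displayed functions are nonnegative and satisfy the stated bounds. They join in a $C^1$ way, and they tend to zero together with their first derivatives as $t\to1$. So they also define a solution. ∎

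Call $I_{6k+i}$ the *phase $i$ of cycle $k$*, and put $\rho=2^{-18}$. Let $w$ be the vector consisting of

* the vector $z$ of Section 2 and a second vector $\hat z$ of the same size;
* a scalar $c$;
* five scalars $\alpha_0,\alpha_1,\gamma_0,\gamma_1,\gamma_2$ for each pair $(\nu,j)$, written without these indices.

We require $\hat z'=0$ outside phase 0, $c'=0$ outside phase 1, and $z'=0$ outside phase 4. We also impose the conditions below, where $m_\nu,f_{\nu j},g_{\nu j},\beta$ are coordinates of $z(t)$.

| Phase | Additional conditions |
|---|---|
| 1 | $(z,\hat z)\in R$, $\quad c'=\beta$, $\quad\alpha_0=\gamma_0=\gamma_1=0$ |
| 2 | $\alpha_0'=\alpha_1$, $\ \alpha_1'=0$, $\quad\gamma_0'=\gamma_1$, $\ \gamma_1'=\gamma_2$, $\ \gamma_2'=0$, $\quad\gamma_0-2\alpha_0+g_{\nu j}\ge0$ |
| 3 | $\alpha_0=f_{\nu j}$, $\quad\gamma_0=m_\nu$ |
| 5 | $z=\rho\hat z$ |

All these conditions are linear and homogeneous. They define six rational polyhedral cones $C_0,\dots,C_5$, and they can be written as

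$$(w,w')\in C_{k\bmod6}\quad\text{a.e. on }I_k,\qquad k=0,1,\dots\tag{14}$$

We start with $z(0)=z_0$ as in Theorem 2.1, and with all other coordinates of $w$ zero.

**Lemma 4.2.**

(i) For every absolutely continuous solution of (14), the sequence $z_k=\rho^{-k}z(t_{6k})$ solves (10). If $B$ is its budget, then $c(1)=2^{-26}B$.

(ii) There is an absolute integer $L_0\ge8$ such that each solution in Theorem 2.1 arises in this way from a function $w$ with $|w|,|w'|\le L_0$. In cycle $k$, its component $z(t)$ lies on the segment joining $\rho^kz_k$ and $\rho^{k+1}z_{k+1}$. Its component $c$ is nondecreasing, and all other components vanish at $t=1$.

**Proof.** (i) In cycle $k$, the function $z$ equals $\rho^kz_k$ in phases 0–3. The function $\hat z$ is constant in phases 1–5. By phase 5 and continuity, its value there is $\rho^kz_{k+1}$. Since $R$ is a cone, phase 1 gives $(z_k,z_{k+1})\in R$.

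In phase 2 put $\ell=\ell_{6k+2}$ and $\tau=(t-t_{6k+2})/\ell$. By phase 1, the function $\alpha_0$ is a multiple of $\tau$, and $\gamma_0$ is a multiple of $\tau^2$. Phase 3 fixes their values at $\tau=1$. Therefore

$$\gamma_0-2\alpha_0+g_{\nu j}=\rho^kp_{\nu j}(z_k;\tau),\qquad 0\le\tau\le1.\tag{15}$$

So (10) holds. By (11),

$$c(1)=\sum_k\rho^k\ell_{6k+1}\beta_k=\rho\,\ell_7B=2^{-26}B.$$

(ii) Each cycle begins with all variables $\alpha,\gamma$ equal to zero. In phase 0, move $\hat z$ linearly in time to $\rho^kz_{k+1}$. Also move $(\alpha_0,\alpha_1,\gamma_0,\gamma_1,\gamma_2)$ linearly to

$$\big(0,\ f_{\nu j}/\ell,\ 0,\ 0,\ 2m_\nu/\ell^2\big),$$

where $f_{\nu j}$ and $m_\nu$ are coordinates of $\rho^kz_k$ and $\ell=\ell_{6k+2}$. Keep these five variables constant in phases 1 and 3, and let them follow their differential equations in phase 2. In phase 4, move them linearly back to zero and move $z$ linearly to $\rho^{k+1}z_{k+1}$. Nothing moves in phase 5. Define $c$ by its equation. Then (14) holds, by (10) and (15).

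Recall that $|z_k|\le1$ and that the phases of cycle $k$ have length comparable to $2^{-6k}$. So all components except $c$ are $O(\rho^k2^{12k})=O(2^{-6k})$, and all derivatives are $O(\rho^k2^{18k})=O(1)$, with absolute constants. Thus $w$ extends to a Lipschitz function on $[0,1]$ with the stated properties. ∎

Next we remove the dependence on time. Introduce variables $U_i$ with $U_i'=u_i$ and $U_i(0)=0$, and put $y=(U,h,h',w)$. Describe each cone $C_i$ by inequalities $\langle\psi,(w,w')\rangle\le0$, with rational vectors $\psi$ of $\ell^1$-norm one. Equations are written as pairs of inequalities.

Let $P$ be the polytope of pairs $(y,y')$ defined by the first order form of (12) together with

$$|y|,|y'|\le L_0,\qquad \langle\psi,(w,w')\rangle\le L_0(1-u_i)\quad\text{for all $i$ and all rows $\psi$ of }C_i,\tag{16}$$

$$\kappa\ge0.\tag{17}$$

The polytope $P$ is rational and does not depend on the initial configuration. Write it as $A_0(y,y')\le b_0$, with rows of $\ell^1$-norm one. Let $y^0$ denote the initial value of $y$ specified above.

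Finally we add two scalars $\theta$ and $\sigma$. They have no effect on the continuous problem, but they create slack in the discrete one. Let $n=\dim y+2$, and let $x\in\mathbb R^n$ have velocity $x'=(y,\theta,\sigma)$. Define $\operatorname{gph}F$ by

$$A_0(y,y')\le b_0+(L_0+2)(\sigma+\sigma')\mathbf 1,\qquad |x|\le L_0+1,\tag{18}$$

$$1\le\theta'\le2,\qquad 0\le\sigma'\le1,\qquad \theta\ge-1,\qquad\sigma\ge-1,\qquad\theta+\sigma\le1.\tag{19}$$

This is a rational polytope. Put

$$\varphi=2^{26}c,\qquad M=\{0\},\qquad N=\{\zeta\},\tag{20}$$

where $c$ is the corresponding coordinate of $x'(1)$. From now on $F$ and $\varphi$ are fixed, and only the initial velocity $\zeta$ varies.

**Theorem 4.1.** Let $\zeta=(y^0,0,0)$ correspond to a configuration with a proper run. Then (1)–(3), with the data (18)–(20), has an optimal arc and $V=S$. For every $K\ge2$ the problem (4)–(6) is regular and $V_K\le S_K$. Moreover, $V_K\to V$.

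**Proof.** Consider a feasible arc. By (19), $\theta(1)\ge1$, the function $\sigma$ is nondecreasing from $0$, and $\theta(1)+\sigma(1)\le1$. Hence $\sigma\equiv0$ and $(y,y')\in P$ a.e. Conversely, any solution of $(y,y')\in P$ starting at $y^0$ gives a feasible arc, with $\theta=t$ and $\sigma=0$.

Lemma 4.1 determines the clock. When $u_i=1$, the inequalities with index $i$ in (16) say that $(w,w')\in C_i$. When $u_i=0$, they follow from the bounds on $y$ and $y'$. Within these bounds, (16) is therefore equivalent to (14).

By Lemma 4.2(i), every feasible arc has a budget $B\in[0,1]$, and its cost is $B$. Conditions (17) and (11) give $B\ge S_k$ for all $k$, so $B\ge S$. For $B=S$, the function in Lemma 4.2(ii) satisfies (17), because all $\kappa_k$ are nonnegative. Hence $V=S$, and this value is attained.

Now fix $K$. Let $y(t)$ consist of the clock and the function in Lemma 4.2(ii) for the smaller budget $B=S_K$. It satisfies all inequalities of $P$, except possibly (17). We have $\kappa_k\ge0$ for $k\le K$, and $\kappa_k\ge-1$ for all $k$. Thus $\kappa(t)\ge-\rho^{K+1}\ge-\delta$, and

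$$A_0(y,y')\le b_0+\delta\mathbf 1\quad\text{a.e.}$$

Put $y_i=y(i\delta)$. The pair $(y_i,\Delta y_i)$ is within $L_0\delta$ of the mean of $(y,y')$ on $[i\delta,(i+1)\delta]$. Consequently,

$$A_0(y_i,\Delta y_i)\le b_0+(L_0+1)\delta\mathbf 1,\qquad 0\le i\le K-2.\tag{21}$$

Define

$$\theta_i=i\delta(1+\delta/2),\qquad \sigma_0=0,\qquad \sigma_i=\frac\delta2+(i-1)\frac{\delta^2}2\quad(i\ge1).$$

Let $\xi(0)=0$ and $\Delta\xi(i\delta)=(y_i,\theta_i,\sigma_i)$ for $0\le i\le K-1$. Then (6) holds.

For $0\le i\le K-2$ we have $\Delta\theta_i=1+\delta/2$, $\ \Delta\sigma_i\in\{\frac12,\frac\delta2\}$, and

$$\sigma_i+\Delta\sigma_i\ge\delta,\qquad \theta_i+\sigma_i\le1-\frac\delta2,\qquad|\xi(i\delta)|\le L_0 .$$

Together with (21), this shows that all inequalities (18) and (19) hold strictly. So the discrete problem is regular.

The cost of $\xi$ is $2^{26}c(1-\delta)\le2^{26}c(1)=S_K$. Hence $V_K\le S_K\le V$, and Theorem 3.1(i) gives $V_K\to V$. ∎

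**Theorem 4.2.** A real number is the value of a rational polyhedral problem (1)–(3) if and only if it is left-c.e. Moreover, for the fixed data (18)–(20):

(i) every left-c.e. number in $[0,1]$ is the attained value for some rational $\zeta$;

(ii) no algorithm, given a rational $\zeta$ for which $V\in\{0,1\}$, decides which value occurs.

**Proof.** Necessity is Theorem 3.1(ii).

Let $\omega\in[0,1]$ be the limit of a computable nondecreasing rational sequence $q_k$. Put $d_0=0$ and $d_k=\max\{d_{k-1},2^{-k}\lfloor2^kq_k\rfloor\}$. The program that prints the numbers $d_k-d_{k-1}$ has total output $\omega$. Lemma 2.1 and Theorem 4.1 give (i). Adding an integer to $\varphi$ yields all other left-c.e. numbers.

Given a Turing machine, consider the program that prints $1$ if this machine halts, and otherwise prints nothing. The corresponding rational $\zeta$ is computable from the machine. Its value is $1$ in the first case and $0$ in the second. An algorithm as in (ii) would thus solve the halting problem. ∎

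**Corollary 4.1.**

(i) There are fixed rational matrices $D,E$ and a fixed rational vector $a$ such that every left-c.e. number in $[0,1]$ is the value of the continuous linear program

$$\text{minimize }\int_0^1\langle a,v\rangle\,dt\quad\text{subject to}\quad Ev(t)\le d+\int_0^tDv(\tau)\,d\tau,\quad v(t)\ge0,$$

for some constant rational vector $d$. The feasible functions are uniformly bounded, and the minimum is attained.

(ii) There is a fixed rational linear time-invariant control system, with controls in a box and states in a linear subspace, for which it is undecidable whether a given rational point can be steered to another in time $1$.

**Proof.** (i) In the system $(y,y')\in P$, write $y'=v^+-v^-$ with $0\le v^\pm\le L_0\mathbf 1$. Substitute $y=y^0+\int_0^t(v^+-v^-)$ and $c(1)=\int_0^1c'$. The initial point enters only the vector $d$. Apply Theorem 4.2(i).

(ii) Consider the system

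$$y'=v,\qquad \eta'=A_0(y,v)+\tilde v,$$

with the state constraint $\eta=0$ and the controls $|v|\le L_0$, $\ -b_0\le\tilde v\le L_0\mathbf 1$. Its trajectories are exactly the pairs $(y,0)$ with $(y,y')\in P$ a.e.

Take the target with $U_i=\sum_k\ell_{6k+i}\in\mathbb Q$ and all other coordinates zero. By Lemmas 4.1 and 4.2, it is reachable from $(y^0,0)$ in time $1$ exactly when the budget $B=0$ is feasible, that is, when $S=0$. For the programs used in Theorem 4.2(ii), this means that the given machine never halts. ∎

## 5 Rate of Convergence and Conditions of Optimality for the Mayer Problem

For a problem with a noncomputable value, no numerical method has a computable error bound tending to zero. For the scheme (4)–(6) we obtain lower bounds on all sufficiently fine grids.

**Theorem 5.1.** Consider the fixed data (18)–(20).

(i) For every sequence $r_K\in[0,1]$ tending to zero, there is $\zeta\in\mathbb R^n$ such that

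$$V-V_K\ge r_K\qquad\text{for all }K\ge2.$$

(ii) There is one rational $\zeta$ such that, for every computable nonincreasing rational sequence $r_K\to0$, this inequality holds for all sufficiently large $K$.

In both cases all discrete problems are regular and $V_K\to V$.

**Proof.** By Lemma 2.1 and Theorem 4.1, it suffices to find a program whose output after its first $K$ steps has sum at least $r_K$.

(i) Choose integers $K_1<K_2<\cdots$ with $r_K\le2^{-j}$ for $K\ge K_j$. Use this sequence as an oracle. For each $j\ge1$, print $2^{-j}$ once, after more than $K_j$ steps.

Let $r_K>0$, and choose $j\geq1$ with $2^{-j}<r_K\le2^{1-j}$. Then $K<K_j$. So all the numbers $2^{-j},2^{-j-1},\dots$ are printed after step $K$. Their sum is $2^{1-j}\ge r_K$.

(ii) Let $\chi_0,\chi_1,\dots$ be an effective list of the partial computable functions on the nonnegative integers. Run all computations $\chi_i(j)$ in parallel. For each one that halts, print $2^{-i-j-2}$ once, after more than $\chi_i(j)$ steps of the whole program. The total output is at most $1$, and no oracle is used.

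Given $r_K$, there is a total, strictly increasing function $\chi_i$ with $r_K\le4^{-j}$ for $K\ge\chi_i(j)$. Suppose that $\chi_i(j)\le K<\chi_i(j+1)$. Then the number $2^{-i-j-3}$ is printed after step $K$. For $j\ge i+3$ it is at least $4^{-j}\ge r_K$. ∎

We turn to conditions of optimality. Write the inequalities (18) and (19) as $A(x,x',x'')\le b$. Add a scalar coordinate $x_0$ with velocity $\pi=x_0'$, and consider the problem

$$\text{minimize }\ 2^{26}c(1)-\pi(1),\tag{22}$$

$$A(x,x',x'')\le\pi b,\qquad x_0''=0,\qquad 0\le x_0\le1,\qquad 0\le\pi\le1,\tag{23}$$

$$(x_0,x)(0)=0,\qquad (x_0',x')(0)\in\{\lambda(1,\zeta):0\le\lambda\le1\}.\tag{24}$$

This is a polyhedral problem of the form (1)–(3). Its graph and cost are rational and fixed. The zero arc is feasible for every $\zeta$.

**Theorem 5.2.** The set of rational $\zeta$ for which the zero arc is optimal in (22)–(24) is $\Pi_2$-complete.

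**Proof.** Apply Theorem 3.1(ii) to this problem. The zero arc is optimal exactly when for every $k$ there is $K$ with $W_K>-2^{-k}$. Hence the set belongs to $\Pi_2$.

Let $\zeta$ correspond to a proper run. Along a feasible arc $\pi$ is constant. If $\pi=0$, the arc is zero, since $Aw\le0$ implies $w=0$. If $\pi>0$, the constraints say exactly that $x/\pi$ is feasible for (18)–(20). By Theorem 4.1, the value of (22)–(24) is

$$\min_{0\le\pi\le1}\pi(S-1)=S-1 .$$

So the zero arc is optimal if and only if $S=1$.

Given an index of a computably enumerable set, use the program that prints $2^{-j}$ when the $j$-th distinct element of the set appears, $j\ge1$. Then $S=1$ exactly when the set is infinite. The indices of infinite computably enumerable sets form a $\Pi_2$-complete set [20, Chapter IV]. ∎

**Corollary 5.1.** No algorithm assigns to each rational $\zeta$ a sequence of rational polyhedral problems, of arbitrary dimensions, in such a way that the zero arc is optimal in (22)–(24) exactly when at least one of these problems has value at most $0$.

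**Proof.** By Theorem 3.1(ii), a rational polyhedral problem has value at most $0$ exactly when $W_K\le0$ for every $K$. Such an algorithm would therefore place the set of Theorem 5.2 in $\Sigma_2$. A $\Pi_2$-complete set does not belong to $\Sigma_2$ [20, Chapter IV]. ∎

Along the zero arc, the Euler–Lagrange inclusion and the transversality conditions of [5] are linear inequalities with constant rational coefficients. If the adjoint arcs and their relevant derivatives are bounded by an integer $k$, solvability of these conditions is a test of the kind in Corollary 5.1. The cost is the largest violation of the terminal inequalities.

The corollary thus shows that these conditions, with adjoints whose relevant derivatives are essentially bounded, are not a criterion of optimality for rational polyhedral problems. No effectively generated list of larger adjoint systems of the same type is a criterion either.
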